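# The Minimum NTK Eigenvalue of Gaussian-Activated Networks: A Counterexample and a Corrected Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian activations perform well in physics-informed neural networks (PINNs). Saratchandran, Chng and Lucey explain this by a theorem asserting that the minimum eigenvalue of the empirical Neural Tangent Kernel (NTK) is $\Omega(s^{-3}\beta_k^4n_k^4)$, where $n_k$ is the width of a wide layer. We show that this theorem is false, even for Gaussian data and with all of its hypotheses in force, so it has no proof at its stated strength. We then give a short proof of a replacement, valid for every fixed depth and all initialization variances, with no Lipschitz assumption on the network. For inputs of sufficiently high dimension, our upper and lower bounds match under the standard initializations. Under He initialization the eigenvalue is linear in the width.

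## 1 Introduction

A PINN approximates the solution of a differential equation by minimizing a residual loss together with a boundary loss. The boundary term is a least-squares problem, and the minimum eigenvalue of its NTK bounds from below the rate at which gradient flow on that term reduces it. This eigenvalue is therefore a natural way to compare activations.

The main theorem of Saratchandran, Chng and Lucey [SCL24] states that, for the Gaussian activation, the eigenvalue obeys a lower bound quartic in the width of a layer. Its proof is a long chain of norm and concentration estimates. That proof cannot be simplified or repaired, because the conclusion is false: the proposed lower bound can exceed a diagonal entry of the kernel.

In this work we refute the statement and prove bounds to take its place. **Our positive result is a corrected theorem, not the theorem of [SCL24].**

We make two contributions.

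1. We give a counterexample to both forms of the main theorem of [SCL24], at every depth $L\ge3$. All hypotheses are verified, including the Lipschitz assumption.
2. We prove two-sided bounds on the eigenvalue. The lower bound needs one small-ball estimate for the forward pass and one chi-square estimate for the backward pass. It uses no Hermite expansion, no centering of hidden features and no Lipschitz constant of the network.

## 2 Related Work

**Minimum eigenvalue of the NTK:** The closest work is Nguyen et al. [NMM21], which treats ReLU networks and is the model for [SCL24]. From it we take the layerwise reduction through Schur's theorem, the upper bound by a diagonal entry, the Frobenius-norm recursion, and assumption A5 below. Bombari et al. [BAM22] treat smooth activations with sublinear widths. Banerjee et al. [BCZB23] treat smooth activations through Hermite expansions, with widths linear in the sample size up to logarithms, and Tsipory et al. [TGHSS26] sharpen their probability estimate. These works allow more samples than input dimensions, which our lower bound does not. We know of no earlier correction to [SCL24].

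**Small-ball estimates:** Bounding a smallest singular value by a small-ball estimate and VC theory is the method of Koltchinskii and Mendelson [KM15]. Obtaining such estimates from symmetrized characteristic functions is classical; see [RV09]. Splitting independent noise off a Gaussian vector, and conditioning a Gaussian matrix on one projection, are also standard. Our part is to combine these devices for the present network.

## 3 Gaussian Activations: The Scaling of the NTK

### 3.1 Basics on the network and its kernel

Fix a depth $L\ge 2$, widths $n_0,\dots,n_{L-1}$ and $n_L=1$. Let $\phi(t)=e^{-t^2/s^2}$, so that
$$0<\phi\le1,\qquad |\phi'|\le \sqrt{2/e}\,/s\le 1/s. \tag{1}$$
The matrices $W_l\in\mathbb R^{n_{l-1}\times n_l}$ have independent $\mathcal N(0,\beta_l^2)$ entries. Put
$$f_0(x)=x,\qquad g_l=W_l^Tf_{l-1},\qquad f_l=\phi(g_l)\quad(l<L),\qquad u=f_L=g_L .$$
As in the proofs of [SCL24], there are no biases. For inputs $x_1,\dots,x_N$, the empirical NTK is $K_{ij}=\langle\nabla_Wu(x_i),\nabla_Wu(x_j)\rangle$. For a PINN this is the boundary block $K_{uu}$.

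Let $\Sigma_l=\operatorname{diag}\phi'(g_l)$. The vectors $h_l=\partial u/\partial g_l$ satisfy
$$h_L=1,\qquad h_l=\Sigma_lW_{l+1}h_{l+1},\qquad \partial u/\partial W_l=f_{l-1}h_l^T.$$
Consequently
$$\lambda_{\min}(K)\le K_{11}=\sum_{l=0}^{L-1}\|f_l(x_1)\|^2\,\|h_{l+1}(x_1)\|^2. \tag{2}$$

### 3.2 Motivation

In [SCL24] the hidden layers have $\beta_l\le1$, the inputs are i.i.d. from a law $\mathcal P$, and the following are assumed.

- **A1.** $\mathbb E\|x\|=\Theta(\sqrt{n_0})$.
- **A2.** $\mathbb E\|x\|^2=\Theta(n_0)$. (It is printed with $\Theta(N)$; we address both readings.)
- **A3.** $\mathbb P(|f(x)-\mathbb Ef|>t)\le2e^{-ct^2/\|f\|_{\rm Lip}^2}$ for every Lipschitz $f$ and every $t>0$.
- **A4.** For each layer $k$,
$$\|f_k\|_{\rm Lip}^2=O\Big(\frac{\beta_kn_k}{s^k\min_{0\le l\le k}n_l}\prod_{l=1}^{k-1}\sqrt{\beta_ln_l}\,\log n_l\Big).$$

Their main theorem has a short form and a general form.

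**Claim S** ([SCL24, Theorem 3.1]). If all hidden widths equal $N$, then with high probability $\lambda_{\min}(K)\ge\Omega(s^{-3}\beta_k^4n_k^4)$ for $1\le k\le L-1$.

**Claim G** ([SCL24, Theorem A.1]). This bounds $\lambda_{\min}(K)$ below by a sum of nonnegative terms. When $n_1\ge N$ and $n_0\to\infty$, the first term alone gives
$$\lambda_{\min}(K)\ge\Omega\Big(s^{-3}n_0^{7/2}\beta_2^3\beta_1^4n_1^4\prod_{l=2}^L\beta_ln_l\Big), \tag{3}$$
with failure probability at most
$$\sum_{k=1}^{L-1}(N^2-N)\exp\Big(-\Omega\Big(\frac{s^k\min_{l<k}n_l}{N^2\prod_{l=1}^{k-2}\log n_l}\Big)\Big)+O(N)\sum_{l=0}^{L-1}e^{-\Omega(n_l)}. \tag{4}$$

A point mass at a vector of norm $\sqrt{n_0}$ satisfies A1–A3 and makes $K$ rank one. Any true lower bound therefore needs a nondegeneracy condition, such as this one from [NMM21].

- **A5.** $\mathbb E\|x-\mathbb Ex\|^2=\Omega(n_0)$.

Adding A5 rescues neither claim.

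### 3.3 Main results

**Theorem 3.1 (counterexample).** *Fix $L\ge3$ and $s>0$. Take*
$$n_1=\dots=n_{L-1}=n\ge3,\qquad \sqrt n\le n_0\le n,\qquad \mathcal P=\mathcal N(0,I_{n_0}),$$
$$\beta_1=1/n_0,\qquad\beta_2=\dots=\beta_L=n^{-1/2}.$$
*Then A1–A3 and A5 hold. For any $N$, with probability at least $1-(L+1)e^{-n/2}$, A4 holds at every layer and $\lambda_{\min}(K)\le C(L,s)\,n$. In particular, Claims S and G are false.*

*Proof.* A1–A3 and A5 are standard properties of Gaussian measure. An $a\times b$ standard Gaussian matrix has operator norm at most $\sqrt a+\sqrt b+t$, except with probability $e^{-t^2/2}$ [DS01, Theorem II.13]. Taking $t=\sqrt n$, with the stated probability we have
$$\|x_1\|\le3\sqrt n,\qquad\|W_1\|\le3\sqrt n/n_0,\qquad\|W_l\|\le3\quad(l\ge2).$$
By (1), $\|f_l(x_1)\|^2\le9n$ for $l<L$, and $\|h_l(x_1)\|\le(3/s)^{L-l}$. So (2) gives $\lambda_{\min}(K)=O(n)$.

On the same event, $\|f_k\|_{\rm Lip}^2=O(n/n_0^2)$ for every $k\ge1$. Up to constants, the expression in A4 is at least
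$$\frac n{n_0^2}\quad(k=1),\qquad \frac n{n_0^{3/2}}\quad(1<k<L),\qquad\frac{n^{1/4}}{n_0^{1/2}}\quad(k=L).$$
Each is at least $n/n_0^2$, the last because $n_0\ge\sqrt n$. Hence A4 holds.

Now let $n\to\infty$.

- With $N=n_0=n$, Claim S asserts $\lambda_{\min}(K)=\Omega(n^2)$ for each $2\le k\le L-1$.
- With $N=n$ and $n_0=\lceil\sqrt n\rceil$, it asserts this for $k=1$ as well.
- With $n_0=n$ and $N=\lfloor n^{1/4}\rfloor$, the quantity (4) tends to zero, and (3) asserts $\lambda_{\min}(K)=\Omega(n^{(L+1)/2})$.

Each assertion contradicts the bound $O(n)$. ∎

The case $N=n_0$ also satisfies A2 as printed. Under that reading, A1–A3 force $N=\Theta(n_0)$. The first term of (4) then diverges, and Claim G is vacuous. Biases would not affect the counterexample, since they preserve the bounds used above and add only $\sum_l\|h_l\|^2=O(1)$ to $K_{11}$.

The extra powers of the width come from [SCL24, Lemma A.8], which asserts
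$$\|\Sigma_k\|_F^2=\Theta\Big(s^{-1}\beta_k^3n_kn_0^{3k/2}\prod_{l=1}^{k-1}\beta_l^3n_l^3\Big).$$
In our example with $n_0=n$ and $k=2$ this has order $n^{5/2}$, whereas (1) gives $\|\Sigma_2\|_F^2\le n/s^2$.

We now give a synopsis of the corrected law. The general statement, for arbitrary widths and variances, is Theorem A.1. We write $\lambda=\Theta_{\mathbb P}(a)$ if $\lambda\ge ca$ with probability tending to one and $\lambda/a$ is bounded in probability.

**Theorem 3.2 (corrected scaling).** *Fix $L\ge2$ and $s>0$, and let $\mathcal P$ satisfy A1, A3 and A5. Let all hidden widths equal $n\ge N$. Let $n_0\ge CN$, where $C$ depends only on the constants in the assumptions. As $n_0,n\to\infty$:*

*(a) If $\beta_l^2=\Theta(1/n_{l-1})$ for all $l$, as in He and LeCun initialization, then*
$$\lambda_{\min}(K)=\Theta_{\mathbb P}(n_0+n).$$

*(b) If $\beta_l=1$ for all $l$ and $n_0=\Theta(n)$, then*
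$$\lambda_{\min}(K)=\Theta_{\mathbb P}(n^{\gamma_L}),\qquad\gamma_L=\tfrac{2L}3+\tfrac29\big(1-(-\tfrac12)^L\big).$$

The exponent $\gamma_L$ increases with $L$, and $\gamma_5=57/16<4<135/32=\gamma_6$. So in setting (b) the quartic inequality holds exactly when $L\ge6$. It then comes from multiplying the contributions of several wide layers.

## 4 Conclusion and Limitations

The quartic law for Gaussian activations fails under its own hypotheses, and in the setting of Theorem 3.2(a) the true growth is linear. This does not dispute the training results or the preconditioned architecture of [SCL24], whose experiments we have not rerun.

Our replacement has three limitations. First, its lower bound needs linearly independent inputs, so it says nothing about many boundary points in low dimension. Claim G is vacuous there too, since (4) is small only when $n_0\gg N^2$. Second, a hidden layer contributes to our lower bound only if it and all earlier hidden layers are wide. Third, our two bounds need not match when pre-activations are very small, as they are in the first layer of the counterexample.

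## A Appendix

### A.1 A brief review of the tools

We use three standard results.

**Chernoff bounds.** A sum of independent $[0,1]$-valued variables with total mean $\mu$ lies in $[\mu/2,2\mu]$, except with probability $2e^{-\mu/8}$. Also, $\mathbb P(\chi_m^2\le m/2)\le e^{-m/16}$.

**Schur's product theorem.** The entrywise product of positive semidefinite matrices $P,Q$ is positive semidefinite. Applied to $P-\lambda_{\min}(P)I$, it gives $\lambda_{\min}(P\circ Q)\ge\lambda_{\min}(P)\min_iQ_{ii}$.

**The relative Vapnik–Chervonenkis inequality** (see [CGM19, Section 3]). Let $\mu_n$ be the empirical measure of $n\ge N$ independent samples from a law $\mu$ on $\mathbb R^N$, and let $\alpha>0$. Except with probability
$$4\exp\big(2N\log(2en/N)-n\alpha/4\big),$$
every open halfspace $H$ satisfies $\mu(H)-\mu_n(H)\le\sqrt{\alpha\mu(H)}$, and hence
$$\mu_n(H)\ge\tfrac12(\mu(H)-\alpha). \tag{5}$$
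Here the growth function has been bounded by Sauer's lemma, using that halfspaces have VC dimension $N+1$.

### A.2 Notation and Assumptions

**Data:** Until Section A.7 the inputs are deterministic, with $n_0/M\le\|x_i\|^2\le Mn_0$ for some $M\ge1$. The matrix $F_l$ has rows $f_l(x_i)^T$, and $X=F_0$.

**Notation:** The constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $L$ and $M$. They do not depend on $s$, the $\beta_l$, the widths or $N$. We write $\psi(t)=e^{-t^2}$, so that $\phi(t)=\psi(t/s)$.

**Scales:** Put $q_0=n_0$ and $b_L=1$. For $1\le l<L$, define
$$\tau_l=\frac{\beta_l\sqrt{q_{l-1}}}s,\qquad r_l=\min(1,\tau_l),\qquad q_l=\frac{n_l}{\max(1,\tau_l)},\qquad b_l=\frac{q_lr_l^2\beta_{l+1}^2}{s^2}\,b_{l+1}.$$
Thus $\tau_l$ is the typical size of a pre-activation in units of $s$. About $q_l$ neurons lie under the bump of $\phi$, and their slopes have size about $r_l/s$. The symbol $\eta$ denotes a quantity of the form $CN\sum_{l=1}^{L-1}e^{-cq_l}$.

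### A.3 Proof of the corrected NTK theorem

**Theorem A.1.** *There is a constant $C_0=C_0(L,M)$ for which the following holds. For $1\le l<L$, let $a_l=1$ if $q_l\ge C_0N\log(2+\tau_l)$, and $a_l=0$ otherwise. Define*
$$d_0=\lambda_{\min}(XX^T),\qquad d_l=a_l\,q_lr_l^2\min\big(1,\beta_l^2d_{l-1}/s^2\big).$$
*Then, for every $\delta\in(0,1)$,*
$$c\sum_{l=0}^{L-1}d_l\,b_{l+1}\ \le\ \lambda_{\min}(K)\ \le\ \frac C\delta\sum_{l=0}^{L-1}q_l\,b_{l+1}.$$
*The lower bound holds with probability at least $1-\eta$, and the upper bound with probability at least $1-\eta-\delta$.*

If $d_0\gtrsim n_0$, all $\tau_l\gtrsim1$ and all $a_l=1$, then $d_l\asymp q_l$ by induction, and the two sums have the same order. When $\tau_l\asymp1$, the condition $a_l=1$ asks only for $n_l\ge CN$.

The theorem follows from one statement about the backward pass and one about the forward pass.

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-\eta$ on which $\|f_l(x_i)\|^2\asymp q_l$ and $\|h_{l+1}(x_i)\|^2\gtrsim b_{l+1}$ for all $i$ and all $0\le l<L$. Moreover, $\mathbb E[\mathbf 1_{\mathcal E}\|h_{l+1}(x_1)\|^2]\lesssim b_{l+1}$.*

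**Theorem A.3.** *With probability at least $1-\eta$, we have $\lambda_{\min}(F_lF_l^T)\gtrsim d_l$ for all $0\le l<L$.*

*Proof of Theorem A.1.* Let $H_l$ have rows $h_l(x_i)^T$. Then $K=\sum_{l=0}^{L-1}F_lF_l^T\circ H_{l+1}H_{l+1}^T$, so Schur's theorem gives
$$\lambda_{\min}(K)\ge\sum_{l=0}^{L-1}\lambda_{\min}(F_lF_l^T)\min_i\|h_{l+1}(x_i)\|^2 .$$
Lemma A.2 and Theorem A.3 yield the lower bound. By (2) and Lemma A.2, $\mathbb E[\mathbf 1_{\mathcal E}K_{11}]\lesssim\sum_lq_lb_{l+1}$. Markov's inequality yields the upper bound. ∎

### A.4 Preliminary lemmas

Given $\tau>0$, write $r=\min(1,\tau)$ and $p=1/\max(1,\tau)$, so that $r=p\tau$. Since $|\psi'(y)|=2|y|e^{-y^2}$,
$$2e^{-16}r\le|\psi'(y)|\le8r\qquad\text{for }y\in[r,4r]. \tag{6}$$

**Lemma A.4.** *If $z\sim\mathcal N(0,1)$ and $t\asymp\tau$, then*
$$\mathbb E\,\psi(tz)^2\asymp p,\qquad\mathbb E\,(1+z^2)\psi'(tz)^2\lesssim pr^2,\qquad\mathbb P(tz\in[2r,3r])\gtrsim p.$$

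*Proof.* Put $\rho=(1+4t^2)^{-1/2}\asymp p$. The first expectation equals $\rho$. The second equals $4t^2(\rho^3+3\rho^5)\asymp\tau^2p^3=pr^2$. The third event places $z$ in an interval of length $r/t\asymp p$ contained in $[0,C]$. ∎

**Lemma A.5.** *There are decreasing events $\mathcal E_l$, $0\le l<L$, determined by $W_1,\dots,W_l$, with $\mathbb P(\mathcal E_{L-1})\ge1-\eta$. On $\mathcal E_l$, for every $i$:*

1. *$\|f_l(x_i)\|^2\asymp q_l$;*
2. *if $l\ge1$, at least $cq_l$ coordinates of $g_l(x_i)/s$ lie in $[2r_l,3r_l]$.*

*Proof.* Let $\mathcal E_0$ be the whole space. Condition on $W_1,\dots,W_{l-1}$ in $\mathcal E_{l-1}$. The coordinates of $g_l(x_i)/s$ are i.i.d. centered Gaussians with standard deviation $\asymp\tau_l$. The squared norm in (1) and the count in (2) of the statement are therefore sums of independent $[0,1]$-valued variables. By Lemma A.4, their means are $\asymp q_l$ and $\gtrsim q_l$. Apply Chernoff's bound and take a union over $i$ and $l$. ∎

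The next lemma shows that a layer preserves nondegeneracy.

**Lemma A.6.** *Let $y^{(1)},\dots,y^{(n)}$ be independent copies of $y\sim\mathcal N(0,\Gamma)$ in $\mathbb R^N$, where $\Gamma_{ii}\asymp\tau^2$ for all $i$. Suppose $np\ge C_0N\log(2+\tau)$ with $C_0$ large enough. Then, with probability at least $1-4e^{-cnp}$,*
$$\lambda_{\min}\Big(\sum_{j=1}^n\psi(y^{(j)})\psi(y^{(j)})^T\Big)\gtrsim np\,r^2\min(1,\lambda_{\min}(\Gamma)).$$

*Proof.* We may assume $\lambda_{\min}(\Gamma)>0$. Put $\sigma^2=\min(r^2,\lambda_{\min}(\Gamma)/2)$. Since $\lambda_{\min}(\Gamma)\lesssim\tau^2$, we have $\sigma^2\gtrsim\min(1,\lambda_{\min}(\Gamma))$. Write
$$y=y'+\sigma\xi,\qquad y'\sim\mathcal N(0,\Gamma-\sigma^2I),\qquad\xi\sim\mathcal N(0,I),$$
with $y'$ and $\xi$ independent. Given $y'$, the coordinates of $y$ are independent. Let $A_i$ be the indicator of $y_i'\in[2r,3r]$. The variance of $y_i'$ lies in $[\Gamma_{ii}/2,\Gamma_{ii}]$, so $\mathbb EA_i\gtrsim p$ by Lemma A.4.

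*One direction.* Fix a unit vector $v$. Put $U_i=\psi(y_i)/(16r\sigma)$ and $Z=\sum_iv_iU_i$. Define $\tilde U_i$ like $U_i$, with the same $y'$ and an independent copy $\tilde\xi$ of $\xi$.

Suppose $A_i=1$, $\xi_i\in[\frac12,1]$ and $\tilde\xi_i\in[-1,-\frac12]$. The two arguments of $\psi$ then lie in $[r,4r]$, at distance between $\sigma$ and $2\sigma$. By (6), $e^{-16}/8\le|U_i-\tilde U_i|\le1$. Since $1-\cos t\ge t^2/3$ for $|t|\le1$, there is an absolute constant $c'\in(0,1)$ with
$$\big|\mathbb E[e^{\mathrm iv_iU_i}\mid y']\big|^2=\mathbb E\big[\cos\big(v_i(U_i-\tilde U_i)\big)\mid y'\big]\le1-c'v_i^2A_i .$$
Multiply over $i$ and put $T=\sum_iv_i^2A_i\le1$. This gives
$$\mathbb E[\cos Z\mid y']\le e^{-c'T/2}\le1-c'T/4 .$$
Now $\min(Z^2,1)\ge(1-\cos Z)/2$ and $\mathbb ET\gtrsim p$. Hence, for a constant $c_1>0$ independent of $v$,
$$\mathbb E\min(Z^2,1)\ge c_1p. \tag{7}$$

*All directions.* Apply (5) to the law of $U$, with $\alpha=c_1p/4$. For every $v$ and $t>0$, the set $\{Z^2>t\}$ is a disjoint union of two open halfspaces, so
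$$\mu_n(Z^2>t)\ge\tfrac12\mu(Z^2>t)-\alpha.$$
Integrate over $t\in(0,1)$ and use (7). Simultaneously for all unit vectors $v$,
$$\frac1n\sum_{j=1}^n\frac{\langle v,\psi(y^{(j)})\rangle^2}{(16r\sigma)^2}\ge\frac{c_1p}4,$$
which is the claimed bound.

For the failure probability, put $m=np/N\ge C_0\log(2+\tau)$. When $C_0$ is large,
$$\log(2en/N)=\log(2em)+\log(1/p)\le\log(2em)+m/C_0\le c_1m/64 .$$
So (5) fails with probability at most $4e^{-c_1np/32}$. ∎

### A.5 Proof of Lemma A.2

We may assume that $q_1,\dots,q_{L-1}$ exceed a large constant, since otherwise $\eta\ge1$. The assertions about $h_L=1$ are trivial.

*Lower bound.* Fix an input and $1\le l<L$. Condition on all weights except $W_{l+1}$, and suppose $\mathcal E_l$ holds. Let $S$ be the set of coordinates in item 2 of Lemma A.5. Let $\Pi$ be the orthogonal projection onto the vectors supported on $S$ and orthogonal to $f_l$. Its rank is $m\ge|S|-1\gtrsim q_l$. By (6),
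$$\|h_l\|^2=\|\Sigma_lW_{l+1}h_{l+1}\|^2\gtrsim\frac{r_l^2}{s^2}\|\Pi W_{l+1}h_{l+1}\|^2 .$$
The vector $h_{l+1}$ depends on $W_{l+1}$ only through $g_{l+1}=W_{l+1}^Tf_l$. Since $\Pi f_l=0$, the Gaussian matrix $\Pi W_{l+1}$ is independent of $g_{l+1}$. Given $g_{l+1}$, the last squared norm is therefore distributed as $\beta_{l+1}^2\|h_{l+1}\|^2\chi_m^2$. Except with probability $e^{-cq_l}$,
$$\|h_l\|^2\gtrsim\frac{q_lr_l^2\beta_{l+1}^2}{s^2}\|h_{l+1}\|^2 .$$
Let $\mathcal E$ be the event that $\mathcal E_{L-1}$ holds and that this inequality holds for all inputs and layers. Then $\mathbb P(\mathcal E)\ge1-\eta$. On $\mathcal E$, iterating from $h_L=1$ gives $\|h_l\|^2\gtrsim b_l$.

*Upper bound.* At the input $x_1$, put $B_l=\Sigma_l$ and $B_k=B_{k-1}W_k\Sigma_k$ for $l<k<L$. Then $h_l=B_{L-1}W_L$, and $B_k$ depends only on $W_1,\dots,W_k$.

Condition on $W_1,\dots,W_{k-1}$ in $\mathcal E_{k-1}$. Let $w$ be a column of $W_k$, let $\nu=f_{k-1}/\|f_{k-1}\|$, and let $z=\langle w,\nu\rangle/\beta_k\sim\mathcal N(0,1)$. Then
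$$\mathbb E[\|B_{k-1}w\|^2\mid z]=\beta_k^2\big(\|B_{k-1}\|_F^2+(z^2-1)\|B_{k-1}\nu\|^2\big)\le\beta_k^2(1+z^2)\|B_{k-1}\|_F^2 .$$
The corresponding entry of $\Sigma_k$ is $\psi'(tz)/s$ with $t\asymp\tau_k$. Summing over columns and using Lemma A.4,
$$\mathbb E_{W_k}\|B_k\|_F^2\lesssim\frac{q_kr_k^2\beta_k^2}{s^2}\|B_{k-1}\|_F^2 .$$
The same lemma gives $\mathbb E_{W_l}\|B_l\|_F^2\lesssim q_lr_l^2/s^2$ on $\mathcal E_{l-1}$. Also, $\mathbb E_{W_L}\|h_l\|^2=\beta_L^2\|B_{L-1}\|_F^2$. Since the events $\mathcal E_k$ decrease, integrating out $W_L,\dots,W_l$ in turn gives $\mathbb E[\mathbf 1_{\mathcal E_{L-1}}\|h_l\|^2]\lesssim b_l$. ∎

### A.6 Proof of Theorem A.3

We use induction on $l$. The case $l=0$ is the definition of $d_0$, and there is nothing to prove when $a_l=0$.

Otherwise, condition on $W_1,\dots,W_{l-1}$ for which $\mathcal E_{l-1}$ and the bound at layer $l-1$ hold. The columns of $F_l$ are independent copies of $\psi(y)$, where
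$$y\sim\mathcal N(0,\Gamma),\qquad\Gamma=\beta_l^2F_{l-1}F_{l-1}^T/s^2 .$$
Here $\Gamma_{ii}\asymp\tau_l^2$ and $\lambda_{\min}(\Gamma)\gtrsim\beta_l^2d_{l-1}/s^2$. Lemma A.6, with $np=q_l$, gives $\lambda_{\min}(F_lF_l^T)\gtrsim d_l$ except with probability $4e^{-cq_l}$. A union bound over the layers and the complement of $\mathcal E_{L-1}$ finishes the proof. ∎

### A.7 Proof of Theorem 3.2

Constants may now also depend on $s$ and on the constants in the hypotheses of Theorem 3.2. We first check that random data meet our requirements. This is a variant of the standard bound for independent sub-Gaussian columns [V12, Theorem 5.58].

**Lemma A.7.** *Assume A1, A3, A5 and $n_0\ge CN$. With probability at least $1-Ce^{-cn_0}$, we have $\|x_i\|^2\asymp n_0$ for all $i$, and $\lambda_{\min}(XX^T)\asymp n_0$.*

*Proof.* Let $\tilde x_i$ be the projection of $x_i$ onto $(\mathbb Ex)^\perp$, and let $\tilde X$ have rows $\tilde x_i^T$. These rows are independent and centered, and $XX^T\succeq\tilde X\tilde X^T$. By A3, every 1-Lipschitz function of $x$ has bounded variance, and
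$$\mathbb Ee^{\langle w,\tilde x_i\rangle}\le e^{C\|w\|^2}\qquad\text{for all }w. \tag{8}$$
The projection removes at most one direction, so A5 gives $\mathbb E\|\tilde x_i\|^2\ge cn_0-C$. The variance bound then gives $(\mathbb E\|\tilde x_i\|)^2\ge cn_0-C$. By A1 and A3, except with probability $4Ne^{-cn_0}$,
$$c_2n_0\le\|\tilde x_i\|^2\le\|x_i\|^2\le Cn_0\qquad\text{for all }i.$$

The unit sphere of $\mathbb R^k$ has a $\frac14$-net of size at most $9^k$. An operator norm is at most twice the maximum of the bilinear form over such nets. For a symmetric matrix, the absolute value of the quadratic form suffices [V18, Sections 4.2 and 4.4]. By (8), $v^T\tilde Xw$ is uniformly sub-Gaussian over unit vectors $v,w$. Hence $\|\tilde X\|^2\le C_2n_0$, except with probability $2e^{-n_0}$.

Let $R$ be the off-diagonal part of $\tilde X\tilde X^T$. For a unit vector $v$,
$$v^TRv=2\sum_iv_i\langle\tilde x_i,S_i\rangle,\qquad S_i=\sum_{j<i}v_j\tilde x_j .$$
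Replace $S_i$ by $0$ whenever $\|S_i\|^2>C_2n_0$. This changes nothing on the event $\|\tilde X\|^2\le C_2n_0$. By (8) and successive conditioning, the modified sum has moment generating function at most $e^{C\theta^2n_0}$ at every $\theta\in\mathbb R$. Its absolute value therefore exceeds $c_2n_0/4$ with probability at most $2e^{-cn_0}$.

Since $n_0\ge CN$, a union bound over a net of size $9^N$ gives $\|R\|\le c_2n_0/2$, except with probability $Ce^{-cn_0}$. Thus $c_2n_0/2\le\lambda_{\min}(XX^T)\le\|x_1\|^2\le Cn_0$. ∎

*Proof of Theorem 3.2.* Condition on data satisfying Lemma A.7, so that $d_0\asymp n_0$, and apply Theorem A.1.

(a) By induction, $\tau_l\asymp r_l\asymp1$ and $q_l\asymp n$ for $1\le l<L$. Hence $b_l\asymp1$ and $\eta\to0$. The upper sum is $\asymp n_0+n$, and the lower sum is $\gtrsim n_0+d_1$. If $a_1=1$, then $d_1\asymp n$. If $a_1=0$, then $n\lesssim N\le n_0$. In both cases the lower sum is $\gtrsim n_0+n$.

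(b) By induction, $\tau_l\to\infty$ and $q_l\asymp n^{\alpha_l}$, where $\alpha_0=1$ and $\alpha_l=1-\alpha_{l-1}/2$. Solving the recursion gives
$$\alpha_l=\tfrac23+\tfrac13(-\tfrac12)^l\ge\tfrac12,$$
so $\eta\to0$. For large $n$ we have $r_l=1$, and $q_lb_{l+1}\asymp q_lq_{l+1}\cdots q_{L-1}$. The upper sum is therefore dominated by its term $l=0$, which has the same order as the term $d_0b_1$ of the lower sum. That order is $n^{\alpha_0+\dots+\alpha_{L-1}}=n^{\gamma_L}$. ∎
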